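\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[square, numbers]{natbib}
\usepackage{mathrsfs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\renewcommand\vec{\mathbf}
\newcommand{\marg}{\textsf{marginal}(\mathscr{C})}
\newcommand{\OPT}{\textsf{OPT}}

\title{Fair Lotteries in Generalized Kidney Exchange: \\
An Elementary Proof of the Approximation Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent work of Chang, Khare, \& Shmoys shows that a subroutine for
maximum-weight packing can be used to compute a lottery over kidney exchanges
whose fairness is within a factor $1-\epsilon$ of optimal. Their theorem applies
to any nonnegative, concave, nondecreasing function of the $n$ inclusion
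probabilities, and the number of calls is polynomial in $n$ and $1/\epsilon$.
Its proof runs a fractional packing and covering algorithm inside the ellipsoid
method, and it relies on computing supergradients. We give a self-contained proof
from two short lemmas. The first finds a direction of improvement by local search
on a grid. The second analyzes a two-line update of the lottery by expanding a
sum of two squares. The algorithm is deterministic, uses only values of the
fairness function, and passes only nonnegative weights to the subroutine. It
needs no smoothness or Lipschitz assumption. Its polynomial running time has high
degree, so the gain is in simplicity and not in speed.
\end{abstract}

\section{Introduction}
A patient who needs a kidney may have a willing donor with whom they are not
compatible. Kidney exchange programs pool such pairs and arrange transplants along
disjoint cycles and paths of a compatibility graph. A pool usually admits many
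equally good packings, and they serve different patients. It is therefore natural
to draw the packing from a lottery, and to judge the lottery by the probability
that it gives to each pair. This leads to two computational tasks:
\begin{enumerate}
    \item[(T1)] given weights on the pairs, find an acceptable packing of maximum
    weight;
    \item[(T2)] given a concave fairness function of the inclusion probabilities,
    find a lottery over acceptable packings that maximizes it.
\end{enumerate}

For exchanges made of 2-cycles, \citet{RSU} used the structure of maximum
matchings to construct an egalitarian lottery. For general packings, the main
theorem of \citet{CKS} reduces (T2) to (T1), up to a factor $1-\epsilon$, when the
fairness function is also nonnegative and nondecreasing. Their proof has three
ingredients. The ellipsoid method \citep{GLS} optimizes over the hypograph of the
objective. The algorithm of \citet{PST} approximately tests whether a vector of
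probabilities is achievable. A supergradient of the objective, which they take to
be computable, supplies the remaining cuts. Cutting planes also underlie the
reduction of \citet{HAHS} for leximin fairness, as well as the algorithms of
\citet{HWP}, whose oracle counts are logarithmic in $1/\epsilon$ for Lipschitz
objectives with a first-order oracle.

A separate line of work avoids cutting planes by building on the method of
\citet{FW}. For nonsmooth objectives, one can use the online algorithm of
\citet{HK}; \citet{WGKT} analyze a variant of it with a potential that tracks an
auxiliary sequence of exact regularized optimizers. \citet{GK} instead run gradient
descent on a possibly infeasible point. After each step, a second loop pulls this
point toward a feasible one, which a third loop finds by Frank-Wolfe steps. The
shortest argument that we know in this line is that of \citet{AN}, who add a primal
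and a dual regret bound and then average the iterates. These results give additive
guarantees for Lipschitz objectives. They assume a first-order oracle, and linear
optimization with weights of either sign. To deduce the theorem of \cite{CKS} from
them, one must still treat objectives with unbounded slope, such as the geometric
mean, and one must obtain supergradients from function values. The latter can be
done with finite differences at a random point, as \citet{LSV} show, but the
resulting algorithm is randomized.

\paragraph{Our contributions.}
We prove the theorem of \cite{CKS}, under its original assumptions, with a direct
argument. The only outside fact that the proof uses is that a concave function has
a supergradient at every interior point of its domain. The algorithm keeps a lottery
and a vector of target probabilities. In each round, it weights every pair by the
amount by which it falls short of its target, mixes a maximum-weight packing into
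the lottery, and adjusts the targets.

The individual moves are those of \citet{GK}. Our simplification is to make all
three at once, with one step size. A sum of two squares then decreases in every
round until a good lottery has appeared (Lemma~\ref{lem:potential}), much as in the
analysis of the perceptron \citep{Novikoff}. No membership test, projection,
auxiliary optimizer, or volume estimate is involved. If weights of either sign are
allowed, a statement like this lemma already follows from the regret bounds of
\cite{HK,GK}, so what we add there is the short proof.

In place of a supergradient oracle, we use a deterministic local search
(Lemma~\ref{lem:direction}). It is a grid version of a classical observation: a
concave function is differentiable wherever a paraboloid touches it from below (see
the appendix of \cite{CIL} for uses of this idea). The same search bounds the length
of the direction that it returns, which is why no Lipschitz constant appears.

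\section{Model}
\label{sec:model}
We work in the model of \cite{CKS}. Let $V$ be the set of $n$ vertices of the
compatibility graph, and let $\mathscr{C}$ be the family of acceptable packings. As
in that paper, every vertex is assumed to be covered by some member of
$\mathscr{C}$. We use nothing else about the graph, and we represent a packing by
the vector $\vec{x}\in\{0,1\}^n$ that indicates the vertices it covers. The vectors
of inclusion probabilities that lotteries can achieve form the convex hull of these
vectors, denoted $\marg$. Given a concave, nondecreasing fairness function
$F:[0,1]^n\to[0,1]$, the problem is
\begin{equation}
\label{lp:fairness}
    \OPT=\max_{\vec{q}\in\marg}F(\vec{q}).
\tag{FAIR}
\end{equation}

We access $\mathscr{C}$ through a \emph{black box}: given weights
$\vec{w}\geq\vec{0}$, it returns an acceptable packing $\vec{x}$ that maximizes
$\vec{w}\cdot\vec{x}$. This is the separation oracle for the dual constraints, of
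which there is one per packing, and we write $K_\text{sep}$ for the time of one
call. (If $K_\text{sep}$ is instead taken to be the time of the whole separation
routine that \cite{CKS} builds from the black box, it only becomes larger, and our
bound still holds.) We access $F$ only by evaluating it, in time $K_\text{eval}$.
All queries will be rational vectors of polynomial encoding length.

Norms are Euclidean. Inequalities, minima, and the positive part $(\cdot)^+$ are
taken coordinatewise. We write $\vec{1}$ for the all-ones vector and $\vec{e}_v$ for
the unit vector of vertex $v$.

\subsection{Fairness Functions}
Examples of admissible functions are the mean, the minimum, and the geometric mean
of the probabilities $q_v$. They correspond to utilitarian fairness, maximin
fairness, and Nash social welfare. We record three facts about an arbitrary
admissible $F$.

\paragraph{Extension.}
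Setting $F(\vec{y})=F(\min(\vec{y},\vec{1}))$ extends $F$ to all
$\vec{y}\geq\vec{0}$. The extension is nondecreasing and concave, since $F$ and each
coordinate of $\min(\vec{y},\vec{1})$ have both properties. We use it from now on.

\paragraph{Scaling.}
Concavity and $F(\vec{0})\geq0$ give
\begin{equation}
\label{eq:scaling}
    F(\theta\vec{y})\geq\theta F(\vec{y})
    \qquad\text{for all }\vec{y}\geq\vec{0}\text{ and }\theta\in[0,1].
\end{equation}
If $F(\vec{1})=0$, then $F$ vanishes and any packing is optimal. We therefore assume
that $F(\vec{1})>0$. By \eqref{eq:scaling} and monotonicity, $F$ is then positive at
every vector whose coordinates are all positive.

\paragraph{Supergradients.}
If $f$ is a real-valued concave function on the nonnegative orthant and all
coordinates of $\vec{y}$ are positive, then there is a vector $\vec{s}$ such that
$f(\vec{y}')\leq f(\vec{y})+\vec{s}\cdot(\vec{y}'-\vec{y})$ for all
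$\vec{y}'\geq\vec{0}$ \citep[Theorem~23.4]{Rockafellar}. Such a supergradient will
appear in the analysis, but the algorithm never computes it.

\section{A Fully Polynomial-Time Approximation Scheme}
\label{sec:fptas}
The following is Theorem~1 of \cite{CKS}, with the assumptions of the model written
out.

\begin{theorem}
\label{thm:fptas}
Let $F:[0,1]^n\to[0,1]$ be concave and nondecreasing, and suppose that every vertex
is covered by an acceptable packing. For any $\epsilon\in(0,1)$, a deterministic
algorithm that uses only the black box and values of $F$ finds an explicit lottery
over $\mathscr{C}$ whose inclusion probabilities $\vec{q}$ satisfy
$F(\vec{q})\geq(1-\epsilon)\,\OPT$. It runs in time
$\textsf{poly}(K_\text{sep},K_\text{eval},n,\frac1\epsilon)$.
\end{theorem}

We use the following parameters, each of which is the reciprocal of an integer:
\[
    \gamma=\frac{1}{\lceil 2/\epsilon\rceil},\qquad
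    \delta=\frac{\gamma}{2n},\qquad
    \lambda=\frac{\gamma\delta}{4},\qquad
    h=\frac{\lambda}{n},\qquad
    \eta=\frac{\lambda^2}{14n}.
\]

The first step is to find, at a given $\vec{q}$, one direction that points toward
every substantially fairer vector. Finite differences can fail at a kink: if
$F=\min(q_1,q_2)$ and $q_1=q_2$, then raising either coordinate alone gains nothing.
We therefore walk \emph{downhill}, with a quadratic penalty on the displacement.
Such a walk cannot stop at a sharp kink, and the way back to its starting point is
the direction that we need.

\begin{lemma}
\label{lem:direction}
Given $\vec{q}\in[0,1]^n$, we can use $O(n/h^2)$ evaluations of $F$ to find
$\vec{g}\in h\mathbb{Z}^n$, with $\vec{g}\geq\vec{0}$ and $\|\vec{g}\|\leq1$, such
that for every $\vec{u}\in[0,1]^n$,
\[
    F(\vec{u})\geq(1+\gamma)F(\vec{q}+2\delta\vec{1})
    \quad\Longrightarrow\quad
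    \vec{g}\cdot(\vec{u}-\vec{q})\geq\lambda.
\]
\end{lemma}
\begin{proof}
Let $\vec{c}=\vec{q}+2\delta\vec{1}$ and $f=F/F(\vec{c})$, and define
\[
    \varphi(\vec{g})=f(\vec{c}-\delta\vec{g})+\|\vec{g}\|^2.
\]
Start from $\vec{g}=\vec{0}$. As long as some move from $\vec{g}$ to
$\vec{g}\pm h\vec{e}_v$ lowers $\varphi$ by at least $h^2$, make such a move.
Throughout, $\|\vec{g}\|^2\leq\varphi(\vec{g})\leq\varphi(\vec{0})=1$. Hence there
are at most $1/h^2$ moves, and $f$ is evaluated only at nonnegative vectors. Changing
a coordinate from $0$ to $-h$ cannot lower either term of $\varphi$, so $\vec{g}$
stays nonnegative.

Consider the final $\vec{g}$. The point $\vec{y}=\vec{c}-\delta\vec{g}$ satisfies
$\vec{y}\geq\vec{q}+\delta\vec{1}$ and $f(\vec{y})\leq1$. Let $\vec{s}$ be a
supergradient of $f$ at $\vec{y}$. For every vertex $v$ and sign $\sigma=\pm1$, the
stopping rule gives
\[
    -h^2<\varphi(\vec{g}+\sigma h\vec{e}_v)-\varphi(\vec{g})
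    \leq\sigma h\,(2g_v-\delta s_v)+h^2,
\]
and so $|g_v-\delta s_v/2|<h$. Now suppose that $f(\vec{u})\geq1+\gamma$. Since
$\vec{y}\geq\vec{q}$,
\[
    1+\gamma\leq f(\vec{u})\leq f(\vec{y}+\vec{u}-\vec{q})
    \leq 1+\vec{s}\cdot(\vec{u}-\vec{q}).
\]
As $|u_v-q_v|\leq1$ for each $v$, we conclude that
$\vec{g}\cdot(\vec{u}-\vec{q})\geq\gamma\delta/2-nh=\lambda$.
\end{proof}

Algorithm~\ref{alg:lottery} uses these directions to raise a vector $\vec{z}_t$ of
targets. The shortfall $\vec{w}_t$ of the current lottery $\vec{q}_t$ serves two
purposes: it is the weight vector for the black box, and it pulls unmet targets back
down. Each $\vec{q}_t$ is stored together with its expression as a convex combination
of the packings found so far.

\begin{algorithm}[htbp]
    \caption{Finding an approximately optimal lottery}
    \label{alg:lottery}
    \begin{algorithmic}[1]
        \Require{The black box for $\mathscr{C}$, an evaluation routine for $F$,
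        and $\epsilon\in(0,1)$}
        \Ensure{A lottery of value at least $(1-\epsilon)\,\OPT$}
        \State Call the black box with weights $\vec{e}_v$ for each $v\in V$, and
        let $\vec{r}$ be the average of the $n$ answers.
        \State $\vec{q}_1\gets\vec{r}$,\quad $\vec{z}_1\gets\vec{r}$,\quad
        $T\gets\eta^{-2}+1$
        \For{$t=1,\ldots,T$}
            \State Let $\vec{g}_t$ be the direction that Lemma~\ref{lem:direction}
            gives at $\vec{q}_t$.
            \State Let $\vec{x}_t$ be the answer of the black box for the weights
            $\vec{w}_t=(\vec{z}_t-\vec{q}_t)^+$.
            \State $\vec{q}_{t+1}\gets\vec{q}_t+\eta(\vec{x}_t-\vec{q}_t)$
            \State $\vec{z}_{t+1}\gets\vec{z}_t+\eta(\lambda\vec{g}_t-\vec{w}_t)$
        \EndFor
        \State Among the lotteries $(\vec{q}_t+\gamma\vec{r})/(1+\gamma)$ with
        $t\leq T$, return one with the largest value of $F$.
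    \end{algorithmic}
\end{algorithm}

The second step is to show that the directions cannot point toward the same
achievable vector in every round.

\begin{lemma}
\label{lem:potential}
Suppose that $\vec{u}\in[0,1]^n$ satisfies
$\vec{w}_t\cdot\vec{x}_t\geq\vec{w}_t\cdot\vec{u}$ for all $t\leq T$. Then
$\vec{g}_t\cdot(\vec{u}-\vec{q}_t)<\lambda$ for some $t\leq T$.
\end{lemma}
\begin{proof}
Assume that $\vec{g}_t\cdot(\vec{u}-\vec{q}_t)\geq\lambda$ for all $t\leq T$. We show
that the potential
\[
    \Phi_t=\|\vec{z}_t-\vec{u}\|^2+\|(\vec{z}_t-\vec{q}_t)^+\|^2
\]
drops by at least $n\eta^2$ in each round. Since $\Phi_1\leq n$ and $T>\eta^{-2}$,
this gives $\Phi_{T+1}<0$, a contradiction.

Fix a round and omit the subscript $t$. Let $\vec{a}=\lambda\vec{g}-\vec{w}$ and
$\vec{b}=\vec{a}+\vec{q}-\vec{x}$. The new target is
$\vec{z}+\eta\vec{a}=(1-\eta)\vec{z}+\eta(\min(\vec{z},\vec{q})+\lambda\vec{g})$, so
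by induction all targets lie in $[0,2]^n$. Hence $|a_v|\leq2$ and $|b_v|\leq3$ for
each $v$. The new shortfall is the positive part of
$\vec{z}-\vec{q}+\eta\vec{b}\leq\vec{w}+\eta\vec{b}$, so its norm is at most
$\|\vec{w}+\eta\vec{b}\|$. Expanding the two squares,
\begin{equation}
\label{eq:expand}
    \Phi_{t+1}-\Phi_t\leq
    2\eta\big[\vec{a}\cdot(\vec{z}-\vec{u})+\vec{w}\cdot\vec{b}\big]+13n\eta^2.
\end{equation}
The two terms in the bracket satisfy
\begin{align*}
    \vec{a}\cdot(\vec{z}-\vec{u})
        &\leq\vec{a}\cdot\vec{w}+\vec{a}\cdot(\vec{q}-\vec{u}),\\
    \vec{w}\cdot\vec{b}
        &\leq\vec{a}\cdot\vec{w}+\vec{w}\cdot(\vec{q}-\vec{u}).
\end{align*}
The first inequality holds because $z_v-q_v$ differs from $w_v$ only when
$z_v-q_v<0=w_v$, and then $a_v=\lambda g_v\geq0$. The second is the hypothesis
$\vec{w}\cdot\vec{x}\geq\vec{w}\cdot\vec{u}$. We add them, and use
$\vec{a}+\vec{w}=\lambda\vec{g}$ and
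$4\,\vec{a}\cdot\vec{w}\leq\|\vec{a}+\vec{w}\|^2\leq\lambda^2$. The bracket is then at
most
\[
    \frac{\lambda^2}{2}-\lambda\,\vec{g}\cdot(\vec{u}-\vec{q})
    \leq-\frac{\lambda^2}{2}=-7n\eta,
\]
and \eqref{eq:expand} gives $\Phi_{t+1}-\Phi_t\leq-n\eta^2$.
\end{proof}

The theorem follows by applying both lemmas to the same vector.

\begin{proof}[Proof of Theorem~\ref{thm:fptas}]
Let $\vec{u}\in\marg$ be arbitrary. Since the black box returns packings of maximum
weight, Lemma~\ref{lem:potential} gives a round $t$ with
$\vec{g}_t\cdot(\vec{u}-\vec{q}_t)<\lambda$. By Lemma~\ref{lem:direction},
$F(\vec{u})<(1+\gamma)F(\vec{q}_t+2\delta\vec{1})$. The packing returned for the
weights $\vec{e}_v$ covers $v$, so
$\gamma\vec{r}\geq(\gamma/n)\vec{1}=2\delta\vec{1}$. By monotonicity and
\eqref{eq:scaling},
\[
    F\left(\frac{\vec{q}_t+\gamma\vec{r}}{1+\gamma}\right)
    \geq\frac{F(\vec{q}_t+2\delta\vec{1})}{1+\gamma}
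    \geq\frac{F(\vec{u})}{(1+\gamma)^2}
    \geq(1-2\gamma)F(\vec{u})
    \geq(1-\epsilon)F(\vec{u}).
\]
Thus the lottery returned has value at least $(1-\epsilon)\,\OPT$.

The algorithm makes $n+T=O(n^6/\epsilon^8)$ calls to the black box, and
$O(n/h^2)=O(n^5/\epsilon^4)$ evaluations of $F$ per round. Values of $F$ enter only
through comparisons. After $t$ rounds, the coordinates of the iterates and the
probabilities of the stored packings are integer multiples of $\lambda h\eta^t$ in
$[0,2]$. All numbers therefore have polynomial encoding length, and the time bound
follows.
\end{proof}

\section{Approximate Subroutines}
The proof above tolerates errors in either subroutine. This is useful because
maximum-weight packing is NP-hard for many structures, and because the geometric mean
takes irrational values. For an approximate black box, we compare with a scaled copy
of the optimum, as \citet{KKL} do in online linear optimization. \citet{HAHS} prove a
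guarantee of the same kind for leximin.

\begin{proposition}
Under the assumptions of Theorem~\ref{thm:fptas}, suppose that for each
$\vec{w}\geq\vec{0}$ the black box only returns an acceptable packing of at least
$\alpha$ times the maximum weight, where $\alpha\in(0,1]$. Then
Algorithm~\ref{alg:lottery} returns a lottery of value at least
$\alpha(1-\epsilon)\,\OPT$.
\end{proposition}
\begin{proof}
The packing returned for $\vec{e}_v$ has positive weight, so it still covers $v$. For
any $\vec{q}\in\marg$, the vector $\vec{u}=\alpha\vec{q}$ satisfies the hypothesis of
Lemma~\ref{lem:potential}. The proof of Theorem~\ref{thm:fptas} then gives a value of
at least $(1-\epsilon)F(\alpha\vec{q})$, which is at least
$\alpha(1-\epsilon)F(\vec{q})$ by \eqref{eq:scaling}.
\end{proof}

Finally, we treat Nash social welfare in its product form, which is not concave for
$n\geq2$.

\begin{proposition}
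Suppose that the black box is exact and that every vertex is covered by an acceptable
packing. For any $\epsilon\in(0,1)$, a lottery that maximizes $\prod_{v\in V}q_v$ to
within a factor $1-\epsilon$ can be found deterministically in time
$\textsf{poly}(K_\text{sep},n,\frac1\epsilon)$.
\end{proposition}
\begin{proof}
Run Algorithm~\ref{alg:lottery} on the geometric mean with accuracy $\epsilon/n$, which
suffices because $(1-\epsilon/n)^n\geq1-\epsilon$. In its last line, compare the
products exactly. In Lemma~\ref{lem:direction}, each value of $f$ is the $n$-th root of
a rational number, so bisection estimates the drop in $\varphi$ to within $h^2/4$ in
polynomial time. Make a move when the estimate is at least $3h^2/4$. Every move then
lowers $\varphi$ by at least $h^2/2$, and at the end no move lowers it by $h^2$ or more.
The bound on the number of moves doubles, and the rest of the proof is unchanged.
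\end{proof}

\end{document}
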